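\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qt}{Q_{\rm tgt}}
\newcommand{\Qr}{Q_{\rm reach}}
\newcommand{\Preach}{P_{\rm reach}}

\begin{document}

\title[A Short Proof of Optimal Strategy Synthesis]{A Short Proof of Optimal
Strategy Synthesis for Reachability in Finite Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the unbounded-horizon synthesis theorem of Gracia,
Boskos, Lahijanian, Laurenti, and Mazo. The theorem concerns reachability in a
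robust Markov decision process (robust MDP) with finitely many states and
actions, where an adversary picks each transition distribution from a set
attached to the current state and action. It states that value iteration from
below converges to the optimal worst-case probability, and that every stationary
strategy extracted by a backward search over the maximizing actions is proper
and optimal. Our proof needs only that the sets be nonempty. Its main steps are
an induction along the value iterates and a telescoping identity. It uses no
discounting, no auxiliary model, no martingale convergence, and no earlier
theorem on MDPs or games. For switched systems with additive i.i.d.\ noise whose
law lies in a Wasserstein ball, we also give short proofs of the accompanying
duality and correctness theorems, using linear programming duality and the
existence of optimal couplings.
\end{abstract}

\maketitle

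\section{Introduction}

Robust Markov decision processes (robust MDPs) model control problems whose
transition probabilities are only known to lie in given sets
\cite{iyengar,nilim}. Gracia et al.\ \cite{gracia} use them as finite
abstractions of switched stochastic systems with an uncertain noise
distribution. The difficult case of their framework is reachability over an
unbounded horizon. There, the Bellman operator may have many fixed points, a
strategy that always takes a maximizing action may cycle forever, and the
adversary can change which transitions have positive probability. This leads to
the question we study: \emph{how little is needed to prove that the synthesized
strategy is optimal?}

In this work, we prove the unbounded-horizon theorem of \cite{gracia} from the
definitions, for finite state and action sets and arbitrary nonempty uncertainty
sets, one for each state-action pair. The strategy in the theorem comes from a
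backward search from the target that uses only maximizing actions. Two facts
have to be shown. First, the search must find every state of positive value. We
get this from the inequality $V^k\le b+\one_S$, which value iteration preserves.
Here $S$ is the set found by the search, and $b$ is the best value of a
non-maximizing action outside $S$. Second, a path must not keep visiting $S$
without reaching the target. We get this from a bounded function, positive on
$S$, whose expectation at least doubles at every step taken before the target is
reached.

The contributions are:
\begin{itemize}
\item one self-contained argument for the convergence of value iteration, the
optimality conditions for stationary strategies, and the strategy extraction,
that is, for Theorems 6.2 and 6.6 and Propositions 6.3 and 6.4 of \cite{gracia}
(Theorem~\ref{thm:main}), and
\item for the Wasserstein abstraction, short proofs of the dual formula and of
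correctness, that is, of Theorems 6.9 and 6.10 of \cite{gracia}
(Theorems~\ref{thm:dual} and~\ref{thm:correct}).
\end{itemize}
The statements and algorithms are due to \cite{gracia}, apart from small gains
in generality. Our contribution is to their proofs.

\subsection{Previous Work}
The proof in \cite[Appendix B]{gracia} passes to an auxiliary model with rewards
and a discount factor. It imports the contraction property and the existence of
stationary optimal strategies from the discounted theory \cite{iyengar,nilim},
and lets the discount factor tend to one. This involves exchanging a limit with
an infimum over adversaries. A subsequence argument then produces some optimal
stationary strategy, which is used to show that the backward search is
exhaustive. Properness is proved last, by an argument on path fragments. None of
these steps occurs below. We show that the search is exhaustive before
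considering any strategy, so the existence of an optimal strategy and the
identification of the value become consequences of the extraction.

\subsection{Related Work}
The closest direct proofs that we know are for stochastic games. For finite
turn-based games, Gimbert and Horn \cite{gimbert} first normalize the game. They
prove an exit property by splicing a trapping strategy with an optimal one
(Proposition 3.8 there), prove termination by conditioning on successive blocks
of steps (Proposition 3.6), and pass to an almost sure limit (Lemma 3.7). Their
text relies on the existence of optimal strategies, which they note can be
avoided at some cost. Kiefer et al.\ \cite{kiefer} simplify a proof of Bordais
et al.\ \cite{bordais} for the harder case of concurrent games. They use
finite-horizon strategies, submartingale convergence, and modified games that
leak probability to a sink. Compared with these proofs, ours replaces the
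strategic argument for exhaustiveness by a two-case inequality, and obtains all
probabilistic estimates from one finite sum.

For robust MDPs, Meggendorfer et al.\ \cite{meggendorfer} treat polytopic and
closed constant-support uncertainty sets through stochastic games.
Grand-Cl\'ement et al.\ \cite{grand} obtain stationary average-optimal
strategies for compact sets from the corresponding theorem for finite games.
Heck et al.\ \cite{heck} compute two-sided value bounds for compact sets with a
modified Bellman operator. Their traps are closely related to the complement of
our set $S$. They refer to \cite{meggendorfer} for the sufficiency of stationary
strategies.

Several ideas that we use are known. The backward search appears for MDPs in
\cite[Theorem 10.102]{baier}. That conserving and proper strategies are optimal
is an instance of a principle of Dubins and Savage \cite{dubins}; see also
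\cite[Theorem 7.1.7]{puterman}. Steps 1, 4, and 5 of our proof are standard.
Step 2 is a version, run along the value iterates, of the best-exit bound
\cite{gimbert,kelmendi}. Step 3 is a drift argument based on Dynkin's formula
\cite{meyn}. It uses geometric weights on layers of states, as Tseng
\cite{tseng} did to construct a norm for MDPs in which every strategy
terminates. Relaxing the transport budget with a multiplier, as in
Appendix~\ref{app:dual}, is standard in Wasserstein optimization \cite{esfahani}.

\section{Basic Notation}

For a finite set $Q$, we write $\mathcal D(Q)$ for the probability distributions
on $Q$. For $\gamma\in\mathcal D(Q)$ and $g:Q\to\R$, let
$\gamma\cdot g:=\sum_q\gamma(q)g(q)$. Inequalities between functions are
pointwise, $\one_S$ is the indicator of $S$, and $k\wedge l:=\min\{k,l\}$.

Let $p,p'$ be distributions on a finite set or on $\R^n$, and let $c\ge0$ be a
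continuous cost. We write $\mathcal T_c(p,p')$ for the infimum of
$\int c\,d\pi$ over all couplings $\pi$ of $p$ and $p'$. This infimum is attained
\cite[Theorem 1.3]{villani}. For $s\ge1$ and $c(x,y)=\|x-y\|^s$, the
$s$-Wasserstein distance is $\mathcal W_s:=\mathcal T_c^{1/s}$.

\section{Problem Formulation}

The systems studied in \cite{gracia} have the form
\begin{equation}\label{eq:system}
\mathbf x_{k+1}=f_{u_k}(\mathbf x_k)+\mathbf v_k ,
\end{equation}
where the mode $u_k$ belongs to a finite set $U$, each $f_u:\R^n\to\R^n$ is
continuous, and the $\mathbf v_k$ are i.i.d.\ with law $p_v$.

\begin{assumption}
We are given $s\ge1$, $\varepsilon\ge0$, a set $W\subseteq\R^n$ (possibly
$\R^n$), and a nominal law $\widehat p_v$ with support in $W$ and finite $s$-th
moment. The law $p_v$ lies in the set $\mathcal P_v$ of all laws $p$ with support
in $W$ and $\mathcal W_s(p,\widehat p_v)\le\varepsilon$.
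\end{assumption}

A switching strategy $\sigma_x$ chooses $u_k$ as a measurable function of the
trajectory up to time $k$. Fix Borel sets $X_{\rm tgt}\subseteq X$, the target
and the safe set, with $X$ bounded. For $K\in\{0,1,\dots,\infty\}$, let
$\Preach(K\mid x,\sigma_x,p_v)$ be the probability that the trajectory from $x$
enters $X_{\rm tgt}$ at some finite time $k\le K$ without having left $X$.

\begin{problem}[Robust Reach-Avoid Synthesis]\label{prob}
Given $x\in X$, a horizon $K$, and a threshold $p_{\rm th}$, find $\sigma_x$ with
$\Preach(K\mid x,\sigma_x,p_v)\ge p_{\rm th}$ for every $p_v\in\mathcal P_v$.
\end{problem}

\subsection{Overview of the Approach}
The method of \cite{gracia} replaces System~\eqref{eq:system} by a robust MDP
(Section~\ref{sec:abstraction}), computes an optimal strategy for it, and
transfers that strategy back to the system (Section~\ref{sec:synthesis}). The
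main theorem does not depend on the abstraction. To check it, the reader needs
only Sections~\ref{sec:prelim} and~\ref{sec:dp} and Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Robust Markov Decision Processes}

\begin{dfn}[Robust MDP]\label{def:rmdp}
A robust MDP $\M=(Q,A,\Gamma)$ has a finite state set $Q$, a finite nonempty
action set $A(q)$ for each $q\in Q$, and a nonempty set
$\Gamma_{q,a}\subseteq\mathcal D(Q)$ for each $q\in Q$ and $a\in A(q)$.
\end{dfn}

The sets $\Gamma_{q,a}$ need not be closed or convex, and their elements may
have different supports. A history is a finite sequence of alternating states
and available actions that begins and ends with a state.

\begin{dfn}[Strategy and Adversary]
A strategy $\sigma$ maps each history ending in $q$ to an action in $A(q)$. It is
\emph{stationary} if this action depends only on $q$. An adversary $\xi$ maps
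each history ending in $q$ and each $a\in A(q)$ to a distribution in
$\Gamma_{q,a}$, from which the next state is drawn.
\end{dfn}

An initial state $q$, a strategy $\sigma$, and an adversary $\xi$ determine the
law $P^{q,\sigma}_\xi$ of the state sequence $\omega_0,\omega_1,\dots$. Fix a
target $\Qt\subseteq Q$ and let $\tau:=\inf\{k:\omega_k\in\Qt\}$. As in
\cite{gracia}, unsafe states are modeled as absorbing states outside $\Qt$, so
the reach-avoid event is $\{\tau<\infty\}$. Its optimal worst-case probability is
\[
\underline p^\infty(q):=\sup_\sigma\inf_\xi P^{q,\sigma}_\xi[\tau<\infty].
\]
A strategy is \emph{optimal} if it attains this supremum for every $q$.

\section{Robust MDP Abstraction}\label{sec:abstraction}

\subsection{States and Actions}
Let $Q$ be a finite Borel partition of $\R^n$ in which $q_u:=\R^n\setminus X$ is
one cell and $X_{\rm tgt}$ is the union of a set $\Qt$ of cells. Every state has
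action set $U$. For cells $i,j$, put $c_{ij}:=\inf\{\|x-y\|^s:x\in i,\ y\in j\}$.

\subsection{Transition Probability Distributions}\label{sec:transitions}
The state $q_u$ is absorbing. Fix $q\ne q_u$ and $a\in U$. We omit this pair from
the notation $\underline P,\overline P,I,J$ below. Choose bounds such that
\[
0\le\underline P_j\le\widehat p_v\big(\{v:f_a(x)+v\in j\}\big)\le\overline P_j\le1
\qquad(x\in q,\ j\in Q),
\]
and let $I:=\{i\in Q:(f_a(q)+W)\cap i\ne\emptyset\}$ and
$J:=\{j\in Q:\overline P_j>0\}$.

\begin{dfn}
The set $\Gamma_{q,a}$ consists of all $\gamma\in\mathcal D(Q)$ supported in $I$
such that $\mathcal T_c(\gamma,\widehat\gamma)\le\varepsilon^s$ for some
$\widehat\gamma\in\mathcal D(Q)$ with
$\underline P\le\widehat\gamma\le\overline P$.
\end{dfn}

For $W=\R^n$ this is \cite[Definition 5.1]{gracia}. For other $W$ it includes the
support restriction of \cite[Section 6.2]{gracia}. Writing out the coupling, we
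see that $\Gamma_{q,a}$ is the set of row-sum vectors, extended by zero, of the
matrices $\pi\in\R^{I\times J}$ with
\begin{gather}
\pi\ge0,\qquad \underline P_j\le\sum_i\pi_{ij}\le\overline P_j\quad(j\in J),
\label{eq:columns}\\
\sum_{i,j}\pi_{ij}=1,\qquad\sum_{i,j}c_{ij}\pi_{ij}\le\varepsilon^s.
\label{eq:coupling}
\end{gather}
In particular, $\Gamma_{q,a}$ is closed and convex.

\begin{prop}[Consistency]\label{prop:consistency}
Let $q\ne q_u$, $a\in U$, $x\in q$, and let $\mathbf v$ have law
$p_v\in\mathcal P_v$. Then the law $\gamma_{x,a}$ of the cell containing
$f_a(x)+\mathbf v$ belongs to $\Gamma_{q,a}$.
\end{prop}

The proof is in Appendix~\ref{app:consistency}. Taking $p_v=\widehat p_v$ shows
that $\Gamma_{q,a}\ne\emptyset$, so the abstraction satisfies
Definition~\ref{def:rmdp}.

\section{Robust Strategy Synthesis}\label{sec:synthesis}

Section~\ref{sec:dp} states the main theorem, which holds for every robust MDP
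in the sense of Definition~\ref{def:rmdp}. Sections~\ref{sec:dual}
and~\ref{sec:correct} concern the abstraction of Section~\ref{sec:abstraction}.

\subsection{Robust Dynamic Programming}\label{sec:dp}
For $g:Q\to\R$, define
\[
L_ag(q):=\inf_{\gamma\in\Gamma_{q,a}}\gamma\cdot g,\qquad
Tg(q):=\begin{cases}1&\text{if }q\in\Qt,\\
\max_{a\in A(q)}L_ag(q)&\text{otherwise.}\end{cases}
\]
Value iteration is the sequence $V^0:=\one_{\Qt}$, $V^{k+1}:=TV^k$. The operator
$T$ is monotone, maps $[0,1]^Q$ into itself, and satisfies $V^0\le TV^0$. Hence
$V^k$ increases to a limit $V\in[0,1]^Q$. Put
\[
\Qr:=\{q:V(q)>0\},\qquad
A^*(q):=\operatorname*{arg\,max}_{a\in A(q)}L_aV(q).
\]
The backward search of \cite{gracia} starts from $Q^0:=\Qt$ and computes
\[
Q^m:=Q^{m-1}\cup\{q:L_a\one_{Q^{m-1}}(q)>0\text{ for some }a\in A^*(q)\}.
\]
These sets stabilize after at most $|Q|$ rounds. We denote the final one by $S$.

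\begin{dfn}\label{def:strategies}
A stationary strategy $\sigma$ is
\begin{itemize}
\item \emph{extracted} if $\sigma(q)\in A^*(q)$ and
$L_{\sigma(q)}\one_{Q^{m-1}}(q)>0$ whenever $m\ge1$ and
$q\in Q^m\setminus Q^{m-1}$;
\item \emph{conserving} if $\sigma(q)\in A^*(q)$ for all $q\notin\Qt$;
\item \emph{proper} if $P^{q,\sigma}_\xi[\tau>k,\ \omega_k\in\Qr]\to0$ as
$k\to\infty$, for all $q$ and $\xi$.
\end{itemize}
\end{dfn}

Extracted strategies exist by the definition of $Q^m$. Their actions on $\Qt$
and outside $S$ are arbitrary.

\begin{thm}[Unbounded-Horizon Synthesis]\label{thm:main}
Let $\M$ be a robust MDP with finitely many states and actions and nonempty sets
$\Gamma_{q,a}$, and let $\Qt\subseteq Q$. Then:
\begin{enumerate}[(i)]
\item $V$ is the least nonnegative fixed point of $T$, and
$V=\underline p^\infty$.
\item $S=\Qr$.
\item Every extracted strategy is proper and optimal. In particular, an optimal
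stationary strategy exists.
\item A stationary strategy that is conserving and proper is optimal, and an
optimal stationary strategy is conserving.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The intuition for (ii) is that, outside
$S$, the adversary can keep every maximizing action from entering $S$. Value can
therefore reach those states only through non-maximizing actions, and none of
these is good enough to account for the value of its own state. For (iii), each
step from $S\setminus\Qt$ moves to a lower layer with probability at least some
$\delta>0$. If each layer weighs $2/\delta$ times as much as the one above it,
this single event outweighs anything else the adversary can do.

\begin{rem}[Target States]
The conditions of \cite[Proposition 6.4]{gracia} are proved there in an auxiliary
model in which target states move to the unsafe state. Some such convention is
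needed, since a path never leaves $\Qr$ from an absorbing target.
Definition~\ref{def:strategies} expresses the same conditions in $\M$ itself.
Indeed, in the auxiliary model every action is maximizing on $\Qt$, and the
probability of being in $\Qr$ at time $k$ exceeds the one in our definition by
$P^{q,\sigma}_\xi[\tau=k]$, which tends to zero.
\end{rem}

\subsection{Linear Programming and Dual Reformulation}\label{sec:dual}
For the abstraction, fix $q\ne q_u$, $a\in U$, and $g:Q\to\R$. The description of
$\Gamma_{q,a}$ in Section~\ref{sec:transitions} gives
\begin{equation}\label{eq:lp}
L_ag(q)=\min\Big\{\sum_{i,j}\pi_{ij}g(i):
\pi\text{ satisfies \eqref{eq:columns} and \eqref{eq:coupling}}\Big\}.
\end{equation}
This is the linear program of \cite[Theorem 6.7]{gracia} with the marginals
eliminated. It reduces to a problem in two scalar variables.

\begin{thm}[Dual Formula]\label{thm:dual}
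For $\lambda\in\R$ and $\mu\ge0$, let $h_j(\mu):=\min_{i\in I}\{g(i)+\mu c_{ij}\}$
and
\[
G(\lambda,\mu):=\lambda-\mu\varepsilon^s+\sum_{j\in J}
\min\big\{\underline P_j(h_j(\mu)-\lambda),\ \overline P_j(h_j(\mu)-\lambda)\big\}.
\]
Then $G$ is concave and $L_ag(q)=\max_{\mu\ge0,\lambda}G(\lambda,\mu)$. Moreover,
for every $\mu\ge0$, $\max_\lambda G(\lambda,\mu)=\max_{j\in J}G(h_j(\mu),\mu)$.
\end{thm}

The proof is in Appendix~\ref{app:dual}. It relaxes only the two constraints
\eqref{eq:coupling}, so there are no further multipliers to eliminate.

\subsection{Correctness}\label{sec:correct}
A strategy $\sigma$ of the abstraction defines a switching strategy $\sigma_x$:
replace each point of the trajectory by its cell and apply $\sigma$. Write
$\Preach(K\mid q,\sigma,\xi):=P^{q,\sigma}_\xi[\tau\le K,\ \tau<\infty]$.

\begin{thm}[Correctness]\label{thm:correct}
For every strategy $\sigma$ of the abstraction, every $q\in Q$, $x\in q$,
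$p_v\in\mathcal P_v$, and every finite or infinite horizon $K$,
\[
\inf_\xi\Preach(K\mid q,\sigma,\xi)\le\Preach(K\mid x,\sigma_x,p_v)
\le\sup_\xi\Preach(K\mid q,\sigma,\xi).
\]
\end{thm}

\begin{proof}
We show that the system acts as an adversary. Let $\mathbf y_k$ be the cell of
$\mathbf x_k$ until the trajectory first leaves $X$, and $q_u$ from then on.
Condition on a value of $(\mathbf y_0,\dots,\mathbf y_k)$ that has positive
probability. Together with $\sigma$, it determines a history $h$, its last state
$q'$, and the action $a=\sigma(h)$. If $q'=q_u$, then $\mathbf y_{k+1}=q_u$.
Otherwise, since $\mathbf v_k$ is independent of the past, the conditional law of
$\mathbf y_{k+1}$ is an average of the laws $\gamma_{x',a}$ over $x'\in q'$. By
Proposition~\ref{prop:consistency}, it lies in the closed convex set
$\Gamma_{q',a}$.

In both cases, let $\xi(h,a)$ be this conditional law, and complete $\xi$
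arbitrarily to an adversary. By the chain rule, $(\mathbf y_k)$ has law
$P^{q,\sigma}_\xi$. The trajectory meets the specification exactly when
$\mathbf y_k\in\Qt$ for some finite $k\le K$. Hence the middle term equals
$\Preach(K\mid q,\sigma,\xi)$.
\end{proof}

For optimal $\sigma$ these are the bounds of \cite[Theorem 6.10]{gracia}. By
Theorem~\ref{thm:main}, an extracted strategy therefore solves
Problem~\ref{prob} for $K=\infty$ whenever the cell $q$ of $x$ satisfies
$V(q)\ge p_{\rm th}$.

\section{Conclusion}

We proved the unbounded-horizon synthesis theorem of \cite{gracia} directly, for
finite robust MDPs with arbitrary nonempty uncertainty sets per state-action
pair. Exhaustiveness of the backward search follows from the value iterates
alone, and the remaining probabilistic claims follow from a telescoping sum. For
the Wasserstein abstraction, the dual formula follows by relaxing two
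constraints, and correctness follows from consistency and convexity.

\appendix

\section{Proof of Proposition~\ref{prop:consistency}}\label{app:consistency}

This is the coupling argument of \cite[Appendix A]{gracia}, which we include for
completeness. Couple $\mathbf v$ with a variable $\widehat{\mathbf v}$ of law
$\widehat p_v$ so that $\E\|\mathbf v-\widehat{\mathbf v}\|^s\le\varepsilon^s$. Let
$\pi_{ij}$ be the probability that $f_a(x)+\mathbf v\in i$ and
$f_a(x)+\widehat{\mathbf v}\in j$. Then $\pi$ has mass one, vanishes outside
$I\times J$, and satisfies \eqref{eq:columns} by the choice of the bounds. On the
event defining $\pi_{ij}$ we have $c_{ij}\le\|\mathbf v-\widehat{\mathbf v}\|^s$,
which gives \eqref{eq:coupling}. The row sums of $\pi$ form $\gamma_{x,a}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\emph{Step 1: $V$ is the least fixed point.}
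We have $\|Tg-Tg'\|_\infty\le\|g-g'\|_\infty$, so $V^{k+1}=TV^k$ gives $V=TV$ in the
limit. A nonnegative fixed point dominates $V^0$, hence every $V^k$ by
monotonicity, hence $V$. Note that $V=TV$ implies
\begin{equation}\label{eq:bellman}
L_aV(q)\le V(q)\quad\text{for }q\notin\Qt,
\text{ with equality exactly when }a\in A^*(q).
\end{equation}

\medskip\noindent\emph{Step 2: $S=\Qr$.}
By induction on $m$, $V$ is positive on $Q^m$. Indeed, $V=1$ on $Q^0$, and if $q$
enters $Q^m$ through the action $a$, then
$V(q)=L_aV(q)\ge L_a\one_{Q^{m-1}}(q)\min_{Q^{m-1}}V>0$.

For the converse, let
\[
b:=\max\big(\{0\}\cup\{L_aV(q):q\notin S,\ a\in A(q)\setminus A^*(q)\}\big).
\]
We claim that $V^k\le b+\one_S$ for all $k$. This is clear for $k=0$, and it
always holds on $S$ because $V^k\le1$. Assume it for $k$ and let $q\notin S$. Then
\[
L_aV^k(q)\le\begin{cases}
L_aV(q)\le b&\text{if }a\notin A^*(q),\\
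b+L_a\one_S(q)=b&\text{if }a\in A^*(q),
\end{cases}
\]
where $L_a\one_S(q)=0$ because the search stopped at $S$. So $V^{k+1}(q)\le b$,
which proves the claim. Thus $V\le b$ outside $S$. If $b>0$, then
\eqref{eq:bellman} gives $b=L_aV(q)<V(q)$ for some $q\notin S$ and
$a\notin A^*(q)$, a contradiction. Hence $V=0$ outside $S$, and (ii) holds.

\medskip
The remaining steps use one identity. Fix $q$, $\sigma$, and $\xi$, and write
$P=P^{q,\sigma}_\xi$. Let $a_t$ and $\gamma_t$ be the action and the distribution
chosen at time $t$. For every $g:Q\to\R$ and $k\ge0$,
\begin{equation}\label{eq:telescope}
\E\,g(\omega_{k\wedge\tau})=g(q)+\sum_{t<k}
\E\big[\one_{\{\tau>t\}}\big(\gamma_t\cdot g-g(\omega_t)\big)\big].
\end{equation}
To see this, write $g(\omega_{k\wedge\tau})-g(q)$ as
$\sum_{t<k}\one_{\{\tau>t\}}(g(\omega_{t+1})-g(\omega_t))$ and condition the $t$-th
term on the history up to time $t$.

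\medskip\noindent\emph{Step 3: an extracted strategy $\sigma$ is conserving and
proper.}
Outside $S$ we have $V=0$, so every action there is maximizing. Hence $\sigma$ is
conserving. Let $\delta\in(0,1]$ be a lower bound for the finitely many positive
numbers $L_{\sigma(q')}\one_{Q^{m-1}}(q')$ with $q'\in Q^m\setminus Q^{m-1}$. Define
\[
\phi:=1\text{ on }Q^0,\qquad
\phi:=(\delta/2)^m\text{ on }Q^m\setminus Q^{m-1},\qquad
\phi:=0\text{ outside }S.
\]
Then $\gamma\cdot\phi\ge2\phi(q')$ for all $q'\notin\Qt$ and
$\gamma\in\Gamma_{q',\sigma(q')}$. This is trivial outside $S$, and on
$Q^m\setminus Q^{m-1}$ it follows from $\gamma\cdot\phi\ge\delta(\delta/2)^{m-1}$.
So \eqref{eq:telescope} with $g=\phi$ gives, for all $q$, $\xi$, and $k$,
\[
1\ge\sum_{t<k}\E\big[\one_{\{\tau>t\}}\phi(\omega_t)\big]
\ge(\delta/2)^{|Q|}\sum_{t<k}P[\tau>t,\ \omega_t\in S].
\]
The terms of the last sum therefore tend to zero. Since $S=\Qr$, $\sigma$ is
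proper.

\medskip\noindent\emph{Step 4: a conserving and proper strategy guarantees $V$.}
Take any $q$ and $\xi$, and let $g=V$. By \eqref{eq:bellman}, every summand in
\eqref{eq:telescope} is nonnegative. Therefore
\[
V(q)\le\E\,V(\omega_{k\wedge\tau})\le P[\tau\le k]+P[\tau>k,\ \omega_k\in\Qr].
\]
By properness, the right side tends to $P[\tau<\infty]$.

\medskip\noindent\emph{Step 5: no strategy guarantees more than $V$.}
This is trivial on $\Qt$. Let $q\notin\Qt$, let $\sigma$ be any strategy, and let
$\eta>0$. Take an adversary with
$\gamma_t\cdot V\le L_{a_t}V(\omega_t)+\eta2^{-t-1}$ for all $t$, and let $g=V$ in
\eqref{eq:telescope}. The summand for $t=0$ is at most
$L_{\sigma(q)}V(q)-V(q)+\eta/2$. By \eqref{eq:bellman}, each later summand is at
most $\eta2^{-t-1}$. Hence, for $k\ge1$,
\[
P[\tau\le k]\le\E\,V(\omega_{k\wedge\tau})\le L_{\sigma(q)}V(q)+\eta .
\]
Letting $k\to\infty$ and then $\eta\to0$, we obtain
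\begin{equation}\label{eq:upper}
\inf_\xi P^{q,\sigma}_\xi[\tau<\infty]\le L_{\sigma(q)}V(q)\le V(q).
\end{equation}

\medskip
Since an extracted strategy exists, Steps 3--5 give $V=\underline p^\infty$, which
completes (i). They also give (iii) and the first half of (iv). If $\sigma$ is
stationary and optimal, then equality holds throughout \eqref{eq:upper} for every
$q\notin\Qt$, so $\sigma$ is conserving by \eqref{eq:bellman}. \qed

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

We use linear programming duality in the following form
\cite[Section 4.10]{bertsimas}. If $D$ is a polytope and the program
$\min\{r^\top z:z\in D,\ Bz\le d,\ B'z=d'\}$ is feasible, then its value is
\[
\max_{\mu\ge0,\lambda}\ \min_{z\in D}
\big\{r^\top z+\mu^\top(Bz-d)+\lambda^\top(d'-B'z)\big\}.
\]
Apply this to \eqref{eq:lp}, which is feasible by
Proposition~\ref{prop:consistency}, with $D$ defined by \eqref{eq:columns}. The
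inner minimum is
\[
\lambda-\mu\varepsilon^s+\min_{\pi\in D}\sum_{i,j}\pi_{ij}\big(g(i)+\mu c_{ij}-\lambda\big).
\]
The columns of $\pi$ can be optimized separately. Column $j$ puts all its mass on
a row with the least coefficient, which is $h_j(\mu)-\lambda$, and an optimal mass
is $\underline P_j$ or $\overline P_j$. So the inner minimum is $G(\lambda,\mu)$.
This proves the formula for $L_ag(q)$. It also shows that $G$ is concave, as a
minimum of affine functions of $(\lambda,\mu)$.

For fixed $\mu$, the function $G(\cdot,\mu)$ is piecewise affine, with breakpoints
among the numbers $h_j(\mu)$. Its slope is $1-\sum_j\underline P_j$ to the left of
all these numbers and $1-\sum_j\overline P_j$ to the right. By feasibility, the
first slope is nonnegative and the second is nonpositive. The maximum is
therefore attained at some $h_j(\mu)$. \qed

\begin{thebibliography}{99}

\bibitem{iyengar}
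G.~N. Iyengar, ``Robust dynamic programming,'' \emph{Mathematics of Operations
Research}, vol.~30, no.~2, pp.~257--280, 2005.

\bibitem{nilim}
A.~Nilim and L.~El~Ghaoui, ``Robust control of Markov decision processes with
uncertain transition matrices,'' \emph{Operations Research}, vol.~53, no.~5,
pp.~780--798, 2005.

\bibitem{gracia}
I.~Gracia, D.~Boskos, M.~Lahijanian, L.~Laurenti, and M.~Mazo~Jr., ``Efficient
strategy synthesis for switched stochastic systems with distributional
uncertainty,'' arXiv:2212.14260, 2022. Numbering follows the extended 2024
version.

\bibitem{gimbert}
H.~Gimbert and F.~Horn, ``Solving simple stochastic games with few random
vertices,'' \emph{Logical Methods in Computer Science}, vol.~5, no.~2:9,
pp.~1--17, 2009.

\bibitem{kiefer}
S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke, ``Memoryless strategies in
stochastic reachability games,'' arXiv:2401.13390, 2024.

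\bibitem{bordais}
B.~Bordais, P.~Bouyer, and S.~Le~Roux, ``Optimal strategies in concurrent
reachability games,'' arXiv:2110.14724, 2021.

\bibitem{meggendorfer}
T.~Meggendorfer, M.~Weininger, and P.~Wienh\"oft, ``Solving robust Markov
decision processes: Generic, reliable, efficient,'' in \emph{Proc.\ AAAI}, 2025.
arXiv:2412.10185.

\bibitem{grand}
J.~Grand-Cl\'ement, M.~Petrik, and N.~Vieille, ``Beyond discounted returns:
Robust Markov decision processes with average and Blackwell optimality,''
arXiv:2312.03618, 2023.

\bibitem{heck}
L.~Heck, K.~Phalakarn, Y.~C. Tsai, S.~Akshay, and S.~Junges, ``Solving
undiscounted robust MDPs with general uncertainty sets,'' arXiv:2612.07599, 2026.

\bibitem{baier}
C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{dubins}
L.~E. Dubins and L.~J. Savage, \emph{How to Gamble If You Must: Inequalities for
Stochastic Processes}. McGraw-Hill, 1965.

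\bibitem{puterman}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic
Programming}. Wiley, 1994.

\bibitem{kelmendi}
E.~Kelmendi, J.~Kr\"amer, J.~K\v{r}et\'{\i}nsk\'y, and M.~Weininger, ``Value
iteration for simple stochastic games: Stopping criterion and learning
algorithm,'' in \emph{Proc.\ CAV}, 2018.

\bibitem{meyn}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}.
Springer, 1993.

\bibitem{tseng}
P.~Tseng, ``Solving $H$-horizon, stationary Markov decision problems in time
proportional to $\log(H)$,'' \emph{Operations Research Letters}, vol.~9, no.~5,
pp.~287--297, 1990.

\bibitem{esfahani}
P.~Mohajerin~Esfahani and D.~Kuhn, ``Data-driven distributionally robust
optimization using the Wasserstein metric: Performance guarantees and tractable
reformulations,'' \emph{Mathematical Programming}, vol.~171, pp.~115--166, 2018.

\bibitem{villani}
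C.~Villani, \emph{Topics in Optimal Transportation}. American Mathematical
Society, 2003.

\bibitem{bertsimas}
D.~Bertsimas and J.~N. Tsitsiklis, \emph{Introduction to Linear Optimization}.
Athena Scientific, 1997.

\end{thebibliography}

\end{document}
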